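# Metric regularity implies strong regularity at Minty solutions of saddle-point inclusions with Lipschitz coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $0\in\varphi(z)+F(z)$ in a product of two Hilbert spaces, where $\varphi=(\nabla_x\theta,-\nabla_y\theta)$ is $L$-Lipschitz and $F$ is the product of the subdifferentials of two arbitrary proper closed convex functions. Suppose that a solution satisfies the weak Minty inequality with a constant $\rho<1/L$, at least asymptotically along one sequence of scales. We prove that metric regularity at this solution implies strong regularity, and hence semistability. In finite dimension, for $\theta$ of class $C^2$, this covers every local saddle point at which the convex terms are twice epi-differentiable. If $F$ has bounded domain, a global version needs no Minty condition: a Lipschitz solution map with nonempty values is single-valued.

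2020 *Mathematics Subject Classification*: 49J53, 49J40, 90C47, 65K15.

*Key words and phrases*: variational inclusion, metric regularity, strong regularity, semistability, weak Minty condition.

## 1. Introduction

Burnet and Pietrus [5] studied the inclusion

$$0\in\Gamma(z):=\varphi(z)+F(z) \tag{1}$$

and the second order iteration

$$0\in\varphi(z_k)+\varphi'(z_k)(z_{k+1}-z_k)+M_k(z_{k+1}-z_k)^2+F(z_{k+1}). \tag{2}$$

Two hypotheses occur in its analysis. Semistability in the sense of Bonnans [4] controls the error of the iterates, while metric regularity provides their existence [11]. The last section of [5] seeks to deduce the second property from the first. We go in the opposite direction and ask when metric regularity implies Robinson's strong regularity [19], which yields semistability and local uniqueness of the iterates.

This implication is known when $\Gamma$ is monotone, by an argument going back to Kenderov [15]; see [8]. Without monotonicity, Dontchev and Rockafellar [7] proved it for variational inequalities over polyhedra, and Ma and Sun [17] for $C^2$-cone reducible sets. Drusvyatskiy, Mordukhovich and Nghia [9] conjectured it for prox-regular subdifferentials at local minimizers. Recent work treats KKT mappings [12] and definable functions [18]. For directionally differentiable Lipschitz maps of $\mathbb R^q$, Fusek [10] showed that metrically regular zeros are isolated, which opens the way to degree theory. Some additional hypothesis is always needed, as an example of Kummer shows; see [16].

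We work in $Z=X\times Y$, where $X$ and $Y$ are real Hilbert spaces, and take

$$\varphi(x,y)=(\nabla_x\theta(x,y),-\nabla_y\theta(x,y)),\qquad F(x,y)=\partial f_1(x)\times\partial f_2(y). \tag{3}$$

Here $\theta$ has a Lipschitz gradient, and $f_1,f_2$ are proper, closed and convex. Then (1) describes the stationary points of the nonconvex–nonconcave minimax problem for

$$\mathcal L(x,y)=\theta(x,y)+f_1(x)-f_2(y).$$

Indicator functions give variational inequalities over products of arbitrary closed convex sets, and $Y=\{0\}$ gives minimization problems.

A standard substitute for monotonicity in this setting is the *weak Minty inequality* [6] at a solution $\bar z$:

$$\langle v,z-\bar z\rangle\ge-\rho\|v\|^2\qquad\text{for }v\in\Gamma(z). \tag{4}$$

It compares points of the graph with the single point $(\bar z,0)$ and imposes no relation between two solutions of a perturbed problem. Nevertheless, we show that (4) turns metric regularity into strong regularity whenever $\rho L<1$, where $L$ is a Lipschitz constant of $\varphi$. This is also the range treated by the algorithms in [1]. It suffices to have (4) asymptotically along one sequence of scales. Applied at large scales, the same argument gives a counterpart, for (3) on bounded convex sets, of the theorem of Gowda and Sznajder [13] on Lipschitz solution maps of polyhedral affine variational inequalities.

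The main proof uses no compactness, degree theory or second order differentiability. It compares the critical values belonging to two solutions while one of them is moved along a linear flow. The idea is related to the sliding method of Berestycki and Nirenberg [3], here applied to a multivalued Legendre transform.

The structure (3) is essential to this proof, and we make no claim for general $\varphi$. We also do not decide whether, in finite dimension, metric regularity of (1), (3) at a single solution always implies semistability, and we do not settle the conjecture of [9].

Section 2 gives the definitions and reduces (1) to a gradient equation. Section 3 proves an injectivity theorem for gradients. Section 4 contains the main results, and Section 5 returns to the iteration (2).

## 2. Notation and preliminaries

We write $\mathbb B(z,r)$ for the closed ball with center $z$ and radius $r$, and we set $J(x,y)=(x,-y)$. Throughout, $\Gamma$ is given by (1) and (3).

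**Definition 1.** A solution $\bar z$ of (1) is *semistable* if there is $c>0$ such that $\|z-\bar z\|\le c\|v\|$ whenever $z$ is near $\bar z$ and $v\in\Gamma(z)$.

**Definition 2.** The map $\Gamma$ is *metrically regular* at $(\bar z,\bar v)\in\operatorname{gph}\Gamma$ if, for some $\kappa>0$,

$$d(z,\Gamma^{-1}(v))\le\kappa\,d(v,\Gamma(z))\qquad\text{for all }(z,v)\text{ near }(\bar z,\bar v).$$

It is *strongly regular* there if $\Gamma^{-1}$ has a single-valued Lipschitz localization around $(\bar v,\bar z)$.

Strong regularity is equivalent to metric regularity together with the property that each $v$ near $\bar v$ has at most one preimage in a fixed neighborhood of $\bar z$. At $(\bar z,0)$ it implies semistability.

**Definition 3.** For a solution $\bar z$ and $\rho\ge0$, the *Minty defect* at scale $r$ is

$$m_\rho(r)=r^{-2}\sup\{-\langle v,z-\bar z\rangle-\rho\|v\|^2:\ v\in\Gamma(z),\ \|z-\bar z\|\le r,\ \|v\|\le r\}.$$

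The defect is nonnegative. It vanishes for small $r$ if (4) holds near $(\bar z,0)$.

We use the following hypothesis.

**(H)** The domain of $F$ lies in a closed convex set $D$, the gradient of $\theta$ is Lipschitz on an open set containing $D$, and $\varphi+LI$ is monotone on $D$, where $L\ge0$.

A Lipschitz constant of $\varphi$ is always an admissible $L$. In local statements we assume only **(H$_{\rm loc}$)**: near $\bar z$, the map $\varphi$ is Lipschitz and $\varphi+LI$ is monotone. Adding to $f_1,f_2$ the indicators of small balls centered at $\bar x,\bar y$ reduces (H$_{\rm loc}$) to (H) without changing $\Gamma$ near $\bar z$.

The function $h$ below is, up to a constant, the known saddle envelope of $\mathcal L$ [2, 14]. We include a short proof of the facts we need.

**Proposition 1.** *Assume* (H)*, let $0\in\Gamma(0)$, and let $\lambda>0$ satisfy $\lambda L<1$. There is a Lipschitz map $V:Z\to Z$ such that*

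$$V(w)=v\iff v\in\Gamma(w-\lambda v). \tag{5}$$

*Moreover, $V(0)=0$ and $JV=\nabla h$ for a function $h$ with $h(0)=0$.*

*Proof.* Fix $w$. The map $T(z)=z+\lambda\varphi(z)-w$ is Lipschitz and strongly monotone on $D$, and $F$ is maximal monotone. Hence

$$z\mapsto(I+t\lambda F)^{-1}(z-tT(z))$$

is a contraction of $D$ for small $t>0$. Its fixed point $z(w)$ is the unique solution of $w\in z+\lambda\Gamma(z)$. Strong monotonicity shows that $z(\cdot)$ is $(1-\lambda L)^{-1}$-Lipschitz. Thus $V(w)=(w-z(w))/\lambda$ is Lipschitz and satisfies (5).

With $z=z(w)$ and $v=V(w)$, put

$$h(w)=\mathcal L(z)-\mathcal L(0)+\tfrac\lambda2\langle Jv,v\rangle.$$

Write $v-\varphi(z)=(\xi_1,\xi_2)$, and mark by primes the same objects for another point $w'$. Convexity gives

$$0\le f_1(x')-f_1(x)-\langle\xi_1,x'-x\rangle\le\langle\xi_1'-\xi_1,x'-x\rangle=O(\|w'-w\|^2),$$

and likewise for $f_2$. Therefore

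$$\mathcal L(z')-\mathcal L(z)=\langle Jv,z'-z\rangle+O(\|w'-w\|^2).$$

The last term of $h$ changes by $\langle Jv,\lambda(v'-v)\rangle+O(\|w'-w\|^2)$. Since $w=z+\lambda v$, adding the two expansions gives $\nabla h(w)=Jv$. ∎

## 3. An injectivity theorem for gradients

**Theorem 2.** *For every $K\ge1$ there is $\varepsilon=\varepsilon(K)\in(0,1)$ with the following property.*

*Let $U$ be an open convex subset of a real Hilbert space, with $\mathbb B(0,r)\subset U$. Let $h:U\to\mathbb R$ have a $K$-Lipschitz gradient $G$, with $h(0)=0$ and $G(0)=0$. Let $M$ be a linear operator with $\|M\|\le K$. Assume that for all $u,p\in\mathbb B(0,r)$:*

(a) *there is $u'\in U$ with $G(u')=p$ and $\|u'-u\|\le K\|p-G(u)\|$;*

(b) $\|u\|\le K\|G(u)\|+\varepsilon r$;

(c) $\langle G(u),Mu\rangle\ge K^{-1}\|G(u)\|^2-(\varepsilon r)^2$.

*Then $G$ is injective on $\mathbb B(0,\varepsilon r)$.*

*Proof.* Replacing $h$ by $(\varepsilon r)^{-2}h(\varepsilon r\,\cdot)$, we may assume that $\varepsilon r=1$. The task is then to choose $r$ large enough in terms of $K$. Set

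$$n(p)=(1+\|p\|^2)^{1/2},\qquad A_t=e^{tM},\qquad S=2K^4,$$

$$a(u)=\langle G(u),u\rangle-h(u),\qquad H(u)=\langle G(u),Mu\rangle+2.$$

Thus $-a(u)$ is the critical value of $h-\langle G(u),\cdot\rangle$ at $u$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$. In particular, $\|A_t\|\le C$ for $|t|\le2S$.

We repeatedly use

$$|h(u)-h(u')-\langle G(u'),u-u'\rangle|\le\tfrac K2\|u-u'\|^2. \tag{6}$$

This gives $|a(u)|\le\frac K2\|u\|^2$. Together with (b) and (c), it follows that for $\|u\|\le r$ and $p=G(u)$,

$$\|u\|^2\le2K^2n(p)^2,\qquad |a(u)|\le K^3n(p)^2,\qquad K^{-1}n(p)^2\le H(u)\le Cn(p)^2. \tag{7}$$

Call $(u,w,s)$ an *inversion over $p$* if $u,w\in\mathbb B(0,r)$, $0\le s\le2S$, and

$$G(u)=p,\qquad G(w)=A_s^*p,\qquad W:=a(u)-a(w)-2s\ge0.$$

We shall show that inversions have $s\le S$, whereas a failure of injectivity produces one with $s>S$.

In Steps 2–4, every vector to which we apply (a) or (7) has norm at most $Cn(p)$. Indeed, each new point lies within $Cn(p)$ of an earlier one, and (7) then applies to it again. These steps are therefore valid when $r\ge Cn(p)$. Step 5 bounds $n(p)$ in terms of $K$ alone, which determines $r$.

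*Step 1: variation of $a$.* Call a point $u'$ provided by (a) for the value $p'$ a *lift of $p'$ from $u$*. For such a point,

$$a(u')-a(u)-\langle p'-G(u),u\rangle=h(u)-h(u')-\langle G(u'),u-u'\rangle.$$

By (6),

$$a(u')=a(u)+\langle p'-G(u),u\rangle+O(\|p'-G(u)\|^2). \tag{8}$$

In particular, for $p'=A_\tau^*G(u)$ with $|\tau|\le2S$,

$$a(u')-a(u)+2\tau=\tau H(u)+O\big(\tau^2n(G(u))^2\big). \tag{9}$$

*Step 2: an inversion has $s\le S$.* Let $\mu$ be the minimum of $n(A_t^*p)^2$ over $t\in[0,s]$, attained at $t_0$. Divide $[0,t_0]$ into $N$ equal steps and lift the corresponding values $A_t^*p$ successively, starting from $u$. By (7) and (9), the last point $u_N$ satisfies

$$a(u_N)-a(u)+2t_0\ge\frac{t_0\mu}K-\frac{Cn(p)^2}N.$$

Do the same from $w$, going backwards from $s$ to $t_0$. The last point $w_N$ satisfies

$$a(w_N)-a(w)-2(s-t_0)\le-\frac{(s-t_0)\mu}K+\frac{Cn(p)^2}N.$$

Both points have gradient $A_{t_0}^*p$. Hence (7) gives

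$$2K^3\mu\ge a(u_N)-a(w_N)\ge W+\frac{s\mu}K-\frac{Cn(p)^2}N.$$

Letting $N\to\infty$, we obtain $s\le2K^4=S$.

*Step 3: the points of an inversion are separated.* Put $d=u-A_sw$. Since $G(w)=A_s^*p$,

$$W=\langle p,d\rangle-h(u)+h(w)-2s.$$

Using (6) and $\frac{d}{dt}h(A_tw)=H(A_tw)-2$, we find

$$\tfrac K2\|d\|^2\ge h(A_sw)-h(u)+\langle p,d\rangle=W+\int_0^sH(A_tw)\,dt.$$

For $0\le t\le s$, each of the numbers

$$n(p),\quad n(G(w)),\quad n(w),\quad n(A_tw),\quad n(G(A_tw))$$

is at most $C$ times the next. This follows from the bounds on $A_{\pm t}$, the Lipschitz continuity of $G$, and (7). Thus $H(A_tw)\ge c\,n(p)^2$, and

$$\|d\|\ge c\sqrt s\,n(p). \tag{10}$$

*Step 4: an inversion can be lengthened.* Let $\|q\|\le n(p)$ and $0\le\tau\le S$. Choose successively:

- a lift $u'$ of $p+q$ from $u$;
- a lift $w''$ of $A_s^*(p+q)$ from $w$;
- a lift $w'$ of $A_{s+\tau}^*(p+q)$ from $w''$.

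Apply (8) to the first two lifts and (9) to the third. The number $W'=a(u')-a(w')-2(s+\tau)$ then satisfies

$$W'\ge W+\langle q,d\rangle-C\|q\|^2-C\tau\,n(p)^2. \tag{11}$$

If $s>0$, take

$$q=\delta\sqrt s\,n(p)\frac d{\|d\|},\qquad \tau=\delta^2s,\qquad 0<\delta\le S^{-1/2}.$$

By (10) and (11), $W'\ge(c\delta-C\delta^2)s\,n(p)^2$. Fix $\delta$, depending only on $K$, so that this is nonnegative. We obtain an inversion $(u',w',s')$ over $p'=p+q$, with

$$s'=(1+\delta^2)s\le2S,\qquad n(p')\le(1+\delta\sqrt s)\,n(p). \tag{12}$$

*Step 5: conclusion.* Suppose that $G(u)=G(w)$ for distinct $u,w\in\mathbb B(0,1)$. After exchanging them if necessary, $(u,w,0)$ is an inversion, and $d=u-w\ne0$. In (11), take for $q$ a small positive multiple of $d$, and then take $\tau>0$ sufficiently small. This gives an inversion with $s_0>0$ over a vector $p_0$ with $n(p_0)\le3K$.

Apply Step 4 repeatedly for as long as $s_j\le S$. The numbers $s_j$ increase geometrically, so

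$$\sum_{s_j\le S}\sqrt{s_j}\le\frac{\sqrt S}{1-(1+\delta^2)^{-1/2}}.$$

By (12), all $n(p_j)$ are bounded by a constant depending only on $K$, however small $s_0$ is. We can therefore fix $r$ in advance so that every step is valid. After finitely many steps we reach an inversion with $S<s_j\le2S$, contrary to Step 2. ∎

## 4. Semistability and regularity

**Theorem 3.** *Let $\bar z$ solve* (1)*, and assume* (H$_{\rm loc}$)*. Suppose that*

$$\liminf_{r\downarrow0}m_\rho(r)=0\qquad\text{for some }\rho\ge0\text{ with }\rho L<1. \tag{13}$$

*Then $\Gamma$ is metrically regular at $(\bar z,0)$ if and only if it is strongly regular there. In that case $\bar z$ is semistable.*

*Proof.* Assume metric regularity. After localization and translation, (H) holds and $\bar z=0$. Choose $\lambda>\rho$ with $\lambda L<1$, and take $V$ and $h$ from Proposition 1. We apply Theorem 2 to $G=JV$ and $M=J$.

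By (5), $V^{-1}=\Gamma^{-1}+\lambda I$. Hence there is $k\ge1$ such that $V$ is $k$-Lipschitz and, for all $w,v'$ near $0$, some $w'$ satisfies

$$V(w')=v',\qquad\|w'-w\|\le k\|v'-V(w)\|. \tag{14}$$

This gives (a).

Put $\beta=(k+\lambda k)^{-1}$, and let $r$ be small. If $\|w\|\le\beta r$, then $v=V(w)$ and $z=w-\lambda v$ have norm at most $r$. Definition 3 gives

$$\langle G(w),Jw\rangle=\langle V(w),w\rangle\ge(\lambda-\rho)\|V(w)\|^2-m_\rho(r)r^2. \tag{15}$$

To obtain (b), let $\|w\|\le r':=\beta r/(2+k^2)$, and suppose that $\|w\|\ge4k\|V(w)\|$. Apply (14) with $v'=-w/(2k)$. Then $\|w'-w\|\le\frac34\|w\|$, so $\|w'\|\le\beta r$. By (15),

$$-m_\rho(r)r^2\le\langle V(w'),w'\rangle=-\frac{\langle w,w'\rangle}{2k}\le-\frac{\|w\|^2}{8k}.$$

Consequently, every $w\in\mathbb B(0,r')$ satisfies

$$\|w\|\le4k\|G(w)\|+\sqrt{8k\,m_\rho(r)}\;r. \tag{16}$$

Let $K=\max\{4k,(\lambda-\rho)^{-1}\}$ and $\varepsilon=\varepsilon(K)$. The ratio $r'/r$ is fixed. By (13), there are arbitrarily small $r$ with

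$$8k\,m_\rho(r)r^2\le(\varepsilon r')^2.$$

For such an $r$, relations (14)–(16) give (a)–(c) on $\mathbb B(0,r')$. Thus $V$ is injective on $\mathbb B(0,\varepsilon r')$.

If $v\in\Gamma(z_1)\cap\Gamma(z_2)$ and $v,z_1,z_2$ are near $0$, then $V(z_1+\lambda v)=V(z_2+\lambda v)$, whence $z_1=z_2$. This proves strong regularity. The other assertions follow from the definitions. ∎

**Corollary 4.** *Let $Q=Q_1\times Q_2$ be a product of closed convex sets, let $F=N_Q$, and let $\bar z$ solve* (1)*. Assume that $\varphi$ is Lipschitz near $\bar z$ and that*

$$\langle\varphi(z),z-\bar z\rangle\ge-o(\|z-\bar z\|^2)\qquad\text{as }z\to\bar z\text{ in }Q. \tag{17}$$

*Then metric regularity and strong regularity at $(\bar z,0)$ are equivalent.*

*Proof.* Every $\xi\in N_Q(z)$ satisfies $\langle\xi,z-\bar z\rangle\ge0$. Hence (17) gives $m_0(r)\to0$. ∎

Condition (17) holds if $\varphi$ is pseudomonotone on $Q$. It also holds if $\varphi$ is Fréchet differentiable at $\bar z$ and $\varphi'(\bar z)$ is copositive on $Q-\bar z$.

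In the next result, (13) is a consequence of optimality.

**Corollary 5.** *Let $Z$ be finite-dimensional and $\theta$ of class $C^2$. Let $\bar z=(\bar x,\bar y)$ be a local saddle point: $\mathcal L(\bar z)$ is finite, $\bar x$ locally minimizes $\mathcal L(\cdot,\bar y)$, and $\bar y$ locally maximizes $\mathcal L(\bar x,\cdot)$. Assume that $f_1$ is twice epi-differentiable at $\bar x$ for $-\nabla_x\theta(\bar z)$, and $f_2$ at $\bar y$ for $\nabla_y\theta(\bar z)$. Then metric regularity and strong regularity at $(\bar z,0)$ are equivalent.*

*Proof.* Let $q_1,q_2$ be the two second epi-derivatives. They are convex and positively homogeneous of degree two. By [20, Theorem 13.40], the graphical derivative of $\partial f_i$ at the reference pair is $\partial(\frac12q_i)$.

Suppose that $m_0(r)\not\to0$. Then there are $r_j\downarrow0$ and $v_j\in\Gamma(z_j)$ such that

$$(z_j-\bar z,v_j)/r_j\to(d,e),\qquad\langle e,d\rangle<0.$$

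Write $d=(d_1,d_2)$ and $e-\varphi'(\bar z)d=(\zeta_1,\zeta_2)$. Then $\zeta_i\in\partial(\frac12q_i)(d_i)$, and homogeneity gives $\langle\zeta_i,d_i\rangle=q_i(d_i)$. The mixed derivatives of $\theta$ cancel, so

$$\langle e,d\rangle=\big[\langle\nabla^2_{xx}\theta(\bar z)d_1,d_1\rangle+q_1(d_1)\big]+\big[-\langle\nabla^2_{yy}\theta(\bar z)d_2,d_2\rangle+q_2(d_2)\big].$$

The brackets are the second subderivatives of $\mathcal L(\cdot,\bar y)$ and $-\mathcal L(\bar x,\cdot)$ at local minimizers, and are therefore nonnegative. This is a contradiction, so Theorem 3 applies. ∎

We now turn to global statements.

**Theorem 6.** *Assume* (H)*. Then $\Gamma^{-1}(v)$ is a singleton for every $v\in Z$ in each of the following cases.*

(i) *The map $\Gamma^{-1}$ has nonempty values and is Lipschitz on $Z$ for the Hausdorff distance, and at some solution $\liminf_{r\to\infty}m_\rho(r)=0$ for some $\rho\ge0$ with $\rho L<1$.*

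(ii) *The map $\Gamma^{-1}$ has nonempty values and is Lipschitz on $Z$ for the Hausdorff distance, and the domain of $F$ is bounded.*

(iii) *The space $Z$ is finite-dimensional, the domain of $F$ is bounded, and $\Gamma$ is metrically regular at every point of its graph.*

*Proof.* (i) Now (14) holds for all $w$ and $v'$. The proof of Theorem 3 applies with arbitrarily large $r$, while $\varepsilon$ and $r'/r$ remain fixed. Hence $V$ is injective on $Z$.

(ii) We have $m_0(r)\le\operatorname{diam}(\operatorname{dom}F)/r$, so (i) applies.

(iii) We may take $D$ compact. For each $v$, the map $z\mapsto(I+F)^{-1}(z+v-\varphi(z))$ has a fixed point by Brouwer's theorem, so $\Gamma^{-1}(v)\ne\emptyset$. Translate a solution to $0$, take $G=JV=\nabla h$ from Proposition 1, and define $a$ as in Section 3. Formula (8) holds near each point, with a constant depending on the point.

Consider the pairs $(u,w)$ with $G(u)=G(w)=:p$. If $k$ is a Lipschitz constant of $G$, then

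$$W:=a(u)-a(w)=h(w)-h(u)-\langle p,w-u\rangle\le\tfrac k2\|u-w\|^2.$$

By (5), the points $u-\lambda Jp$ and $w-\lambda Jp$ lie in $D$. Thus $W$ is bounded above, and $W-\delta\|p\|$ attains its maximum for each $\delta>0$. At a maximizing pair, moving $p$ in the direction $u-w$ and using (8) shows that $\|u-w\|\le\delta$. The maximum is therefore at most $k\delta^2/2$.

Letting $\delta\to0$ gives $W\le0$ for every pair, and symmetry gives $W=0$. If some pair had $u\ne w$, the same variation would produce a pair with $W>0$. Hence $G$ is injective. ∎

**Example.** The following variant of Kummer's example [16] shows that the Minty condition cannot be replaced by semistability, and that some bound on $\rho$ is needed. Take $X=\mathbb C$, $Y=\{0\}$, $F=0$ and $\theta(re^{it})=r^2\cos3t$. Then

$$\varphi(re^{it})=re^{it}(2\cos3t-3i\sin3t).$$

Away from $0$, the Hessian of $\theta$ has eigenvalues

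$$\tfrac12\big(-5\cos3t\pm\sqrt{36+45\cos^23t}\,\big),$$

whose absolute values lie in $[2,7]$. The winding number of $\varphi$ is $-2$, so $\varphi$ is a twofold covering of the punctured plane. Lifting segments shows that $\varphi^{-1}$ is $\frac12$-Lipschitz for the Hausdorff distance.

Thus $\Gamma$ is metrically regular, but not strongly regular, at $(0,0)$. Since $\|\varphi(z)\|\ge2\|z\|$, the solution $0$ is semistable and satisfies (4) with $\rho=\frac12$, while $L=7$. The example also shows that boundedness cannot be omitted from Theorem 6(ii) and (iii).

## 5. Convergence properties

Once strong regularity is available, the analysis of (2) follows the usual lines [8, 19].

**Theorem 7.** *Under the assumptions of Theorem 3, let $\Gamma$ be metrically regular at $(\bar z,0)$, and let $\varphi''$ exist and be Lipschitz near $\bar z$. For every $b>0$ there are $\eta,C>0$ with the following property.*

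*If $z_0\in\mathbb B(\bar z,\eta)$ and the bilinear maps $M_k$ satisfy $\|M_k\|\le b$, then each subproblem* (2) *has exactly one solution in $\mathbb B(\bar z,\eta)$. The resulting sequence converges to $\bar z$, and*

$$\|z_{k+1}-\bar z\|\le C\big(\|M_k-\tfrac12\varphi''(z_k)\|+\|z_k-\bar z\|\big)\|z_k-\bar z\|^2. \tag{18}$$

*In particular, the convergence is at least cubic if $M_k=\frac12\varphi''(\bar z)+O(\|z_k-\bar z\|)$.*

*Proof.* By Theorem 3, $\Gamma^{-1}$ has a single-valued $\kappa$-Lipschitz localization $\sigma$ with $\sigma(0)=\bar z$. Put

$$R_k(z)=\varphi(z)-\varphi(z_k)-\varphi'(z_k)(z-z_k)-M_k(z-z_k)^2.$$

For $z,z_k\in\mathbb B(\bar z,\eta)$, we have $\|R_k(z)\|=O(\eta^2)$ and $\|R_k'(z)\|=O(\eta)$, uniformly in $k$. For small $\eta$, the map $\sigma\circ R_k$ is therefore a $\frac12$-contraction of this ball into itself. Its fixed points are exactly the solutions of (2) in the ball. The contraction estimate gives

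$$\|z_{k+1}-\bar z\|\le2\|\sigma(R_k(\bar z))-\bar z\|\le2\kappa\|R_k(\bar z)\|.$$

Taylor's formula now yields (18), and convergence follows after decreasing $\eta$. ∎
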